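\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper, margin=.95in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\ON}{ON}
\DeclareMathOperator{\comp}{comp}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{\bfseries Prophet Inequalities for Arbitrary Monotone Objectives:\\ A Tight Bound and a Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Posted-price prophet inequalities for combinatorial auctions are known for buyers who maximize value minus a multiple of the price. We let each buyer maximize an arbitrary private function of value and price, subject to a budget and a return-on-spend constraint. We assume only that this objective favors more value and lower prices, and that it ranks a profitable purchase above no purchase.

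For $n$ independent buyers with XOS valuations, we show that the optimal competitive ratio for liquid welfare is $(1+o(1))\ln n/\ln\ln n$. Fixed item prices with a random minimum charge attain it. No universally truthful mechanism does better, even offline, for i.i.d.\ unit-demand buyers who have no budgets and maximize their return on investment. For subadditive valuations the optimal ratio is $\Theta(\log n/\log\log n)$.

We then classify the objectives. Take any class of objectives that is closed under a change of currency. For unit-demand up to subadditive valuations, the optimal ratio of posted prices equals the value of a one-buyer pricing problem, up to an absolute constant. It is bounded if and only if, for some $\rho$, every buyer would rather pay a $1/\rho$ fraction of a bundle's value than receive a $1/\rho$ fraction of that value almost for free. For semialgebraic classes it is either $\Theta(1)$ or $\Theta(\log n/\log\log n)$. The upper bounds extend to arbitrary valuations and downward-closed constraints, for posted prices against the best online algorithm and for an offline Bayesian mechanism against the optimum.
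\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and Motivation}
In an online combinatorial auction, buyers with independent private types arrive one by one, and the seller must decide at once what each receives. A prophet inequality compares the resulting welfare with that of the best allocation in hindsight. Many prophet inequalities can be implemented by posting prices and letting the buyers choose. Item prices lose a factor of $2$ for XOS valuations \cite{FGL15}. Dynamic bundle prices lose a constant for subadditive valuations \cite{CC23}, currently $4$ \cite{KMRS26}.

These results assume that a buyer maximizes value minus price. Kroll and Reiffenh\"auser \cite{KR26} proposed to treat the buyer's objective and budget as part of her random type. They analyze the objectives $v-\sigma p$ with $\sigma\in[0,1]$, which run from the value maximizers of autobidding \cite{ABM19} to utility maximizers. For this family they show that the standard pricing rules lose at most one more factor of $2$ in liquid welfare.

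A seller who does not know what her buyers optimize has little reason to believe that they are linear in the price. A buyer may maximize her return on investment (ROI) $v/p$. She may look for the cheapest way to reach a target value, or have a nonlinear cost of money. It is not clear that prices can steer such buyers at all. For instance, an ROI maximizer who faces item prices buys only her best bargain, and item prices then lose a factor of $n$ (Proposition~\ref{prop:item}).

We answer two questions. How much must be lost when the objectives are arbitrary? And exactly which objectives allow a constant-factor prophet inequality?

\subsection{Our results}
We keep the model of \cite{KR26}, with independent and finitely supported types, but allow any objective $\Phi(v,p)$ with two properties. It increases strictly in the value and decreases weakly in the price. It also ranks every purchase with $p<v$ above buying nothing, so that the value, capped by the budget, is the buyer's willingness to pay. Write $\Lambda_n=\ln n/\ln\ln n$.

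\begin{theorem}[Informal version of Theorems~\ref{thm:xos} and~\ref{thm:roi}]
For $n$ agents with XOS valuations, budgets and arbitrary objectives, the optimal competitive ratio of posted prices is $(1+o(1))\Lambda_n$. The lower bound holds for i.i.d.\ unit-demand ROI maximizers without budgets.
\end{theorem}

The lower bound also covers offline mechanisms that are universally truthful, or more generally \emph{ordinally truthful}. The latter means Bayesian incentive compatible for every risk attitude, when agents may decline the final offer.

\paragraph{Minimum Charges.}
Agents with the same valuation agree on how to rank bundles of equal price, whatever their objectives. We therefore discount a standard pricing rule by a factor $K$ and impose a \emph{minimum charge} on every purchase. Suppose the charge lies within a factor $K$ below an agent's value for her intended bundle. Then that bundle is among the cheapest on the menu, and she takes something at least as valuable. A random charge has this property with probability about $\ln K/\ln n$. The discount enters the competitive ratio only additively, so $K$ can be almost $\ln n$. The mechanism uses no information about the objectives.

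\paragraph{Classifying Objectives.}
Let $\C$ be a class of objectives that is closed under a change of currency. Its \emph{thrift index} $\rho_\infty(\C)$ is the supremum of all $\rho$ such that some $\Phi\in\C$ likes value $1/\rho$ at a small positive price at least as much as value $1$ at price $1/\rho$. Its \emph{pricing number} $\pi_n(\C)$ is the value of a pricing problem with a single agent (Definition~\ref{def:priceable}).

\begin{theorem}[Informal version of Theorem~\ref{thm:class}]
Consider objectives in $\C$ and any valuation class between unit-demand and subadditive. The optimal competitive ratio of posted prices is $\Theta(\pi_n(\C))$, and its supremum over $n$ is $\Theta(\rho_\infty(\C))$. Both hold with absolute constants. If $\C$ is semialgebraic, the ratio is either $\Theta(1)$ or $\Theta(\Lambda_n)$.
\end{theorem}

Table~\ref{tab} gives examples. For XOS valuations and a finite thrift index, the prices are static and anonymous.

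\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Objective & $\rho_\infty$ & Optimal ratio\\
\hline
$v-\sigma p$ & $1+\sigma$ & $\Theta(1)$, known from \cite{KR26}\\
$C(v)-C(p)$ for a convex cost of money $C$ & at most $2$ & $\Theta(1)$\\
$v^\beta-p^\beta$ with $\beta>0$ & $2^{1/\beta}$ & $\Theta(2^{1/\beta})$ for large $n$\\
$v/p^\beta$ with fixed $\beta>0$ & $\infty$ & $\Theta(\log n/\log\log n)$\\
reach a private target value at least cost & $\infty$ & $\Theta(\log n/\log\log n)$\\
\hline
\end{tabular}
\caption{Posted prices for unit-demand up to subadditive valuations.}\label{tab}
\end{table}

\paragraph{General Allocation Problems.}
For every downward-closed allocation problem and arbitrary valuations, posted prices come within a factor $\min\{(1+o(1))\Lambda_n,\,2\rho_\infty,\,4\pi_n\}+\varepsilon$ of the best online algorithm (Corollary~\ref{cor:online}). An ordinally truthful offline mechanism comes within the same factor of the offline optimum (Theorem~\ref{thm:offline}). Thus no valuation class or feasibility constraint makes arbitrary objectives asymptotically more costly than they are in a matching market.

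We make no claims about running time, and we do not improve the constants of \cite{KR26} for the linear family.

\subsection{Further Related Work}
\paragraph{Prophet Inequalities.}
Prophet inequalities go back to \cite{KS77} and were connected to pricing in \cite{HKS07,CHMS10}. Balanced prices \cite{DFKL20} unify many results for utility maximizers, for whom online algorithms can be turned into posted prices without loss \cite{BHK24}. For XOS valuations, a ratio of $4$ was proved for budgeted utility maximizers in \cite{FLP19} and for value maximizers in \cite{DMZ22}. Our base prices come from \cite{FGL15,CC23}. Definition~\ref{def:robust} adapts the utility-boundedness of \cite{KR26}, and Lemma~\ref{lem:base} repeats their calculations in the form we need.

\paragraph{Agents' Objectives.}
Babaioff et al.\ \cite{BCH21} study equilibria of standard auctions under convex costs of money. They measure welfare by willingness to pay, as we do. Feng, Hartline and Li \cite{FHL20} reduce mechanism design for several kinds of nonlinear agents to the single-dimensional linear case. The objectives $v^\beta-p^\beta$ with $\beta\ge1$ appear in \cite{WCNT16}. For unit-demand agents, minimum Walrasian prices remain strategyproof and Pareto efficient without quasilinearity \cite{DG85}. Our lower bounds concern the stronger goal of approximating total willingness to pay. We know of no earlier prophet inequality for combinatorial auctions with general objectives.

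\paragraph{Techniques.}
Drawing a price from a geometric grid is a classical tool for revenue \cite{BBM08}, and so is adding a fee to item prices \cite{CM16}. Here the fee instead serves to make agents indifferent to price. The nested types in our lower bounds resemble those used for assignment without money \cite{BM15}. Section~\ref{sec:offline} uses Lagrangian duality in the manner of \cite{CDW16}. Reductions from many agents to one are known for environments that constrain only the set of served agents \cite{AFH12}.

\section{Preliminaries}

\paragraph{Problem Formulation.}
There are $n\ge2$ agents. Agent $i$ has a finite outcome set $X_i\ni\emptyset$. The nonempty set $\F\subseteq X_1\times\dots\times X_n$ of feasible profiles is downward closed: replacing an outcome by $\emptyset$ preserves feasibility. A type $\tau_i=(v_i,B_i,\Phi_i)$ consists of a valuation $v_i:X_i\to\mathbb R_{\ge0}$ with $v_i(\emptyset)=0$, a budget $B_i\in(0,\infty]$ and an objective. Types are drawn independently from known distributions $\mathcal D_i$ with finite support.

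In a combinatorial auction, outcomes are subsets of an item set $M$, feasible profiles are disjoint, and valuations are monotone. A valuation is \emph{unit-demand} if a bundle is worth as much as its best item. It is \emph{XOS} if it is a maximum of nonnegative additive functions, and \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S,T$.

\paragraph{Liquid Welfare.}
The liquid valuation is $\hat v_i=\min\{v_i,B_i\}$, and the liquid welfare of a profile $x$ is $\sum_i\hat v_i(x_i)$ \cite{DP14}. Capping preserves XOS and subadditive valuations \cite{FLP19}. We write $\OPT$ for the expected maximum liquid welfare. We write $\ON$ for the expected liquid welfare of the best online algorithm, which sees the types in the order $1,\dots,n$ and has no incentive constraints. The expected liquid welfare of the mechanism under discussion is $W$.

\paragraph{Agents' Objectives.}
A \emph{deal} is a pair $(v,p)$ with $0\le p\le v$. An \emph{objective} is a map $\Phi$ from deals to a totally ordered set such that
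\begin{enumerate}[label=(O\arabic*)]
\item $\Phi(v,p)\ge\Phi(v',p')$ whenever $v\ge v'$ and $p\le p'$, with strict inequality if $v>v'$;
\item $\Phi(v,p)>\Phi(0,0)$ whenever $p<v$.
\end{enumerate}
We identify objectives that induce the same ranking. A \emph{class} is a nonempty set $\C$ of objectives that is closed under a change of currency: if $\Phi\in\C$ and $c>0$, then $(v,p)\mapsto\Phi(cv,cp)$ is in $\C$.

When a formula divides by $p$, we rank free deals of positive value first and $(0,0)$ last, and break ties by value. An \emph{ROI maximizer} has the objective $v/p$. An agent with target $v_0>0$ ranks deals lexicographically by $(\min\{v,v_0\},-p,v)$.

\paragraph{Posted Price Mechanisms.}
A \emph{menu} is a map $P:X_i\to[0,\infty]$ with $P(\emptyset)=0$. An outcome $y$ is \emph{affordable} if $P(y)\le\hat v_i(y)$, which expresses both the budget and the return-on-spend constraint. The agent chooses an affordable outcome $z$ that maximizes $\Phi_i(v_i(z),P(z))$. She breaks ties toward larger value and then by a fixed order. The guarantees of our explicit menus hold for any tie-breaking.

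A posted price mechanism shows each arriving agent a menu that may depend on the history and on random coins. Outcomes that would violate feasibility have price $\infty$. Prices are \emph{static and anonymous} if all agents see the same menu, apart from availability.

\paragraph{Truthful Mechanisms.}
An offline mechanism maps reported types to a random feasible profile and nonnegative payments that the reported types can afford. It is \emph{ordinally truthful} if, for every agent, true type $\tau$, report $\tau'$ and deal $d$,
\begin{equation}\label{eq:ic}
\Pr[\text{report }\tau\text{ yields a deal better than }d]\ \ge\ \Pr[\text{report }\tau'\text{ yields an affordable deal better than }d].
\end{equation}
Here ``better'' is strict, both sides are judged by type $\tau$, and the other agents report truthfully. This is ordinal Bayesian incentive compatibility \cite{dAP88} for agents who may decline an unaffordable offer.

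A mechanism is \emph{universally truthful} if, for all coins and all reports of the others, neither misreporting nor walking away gives an agent a better affordable deal. Posted price mechanisms are universally truthful, and universally truthful mechanisms are ordinally truthful.

\paragraph{The Thrift Index.}
For $1\le\rho\le t<\infty$, a class $\C$ \emph{downsizes at $(\rho,t)$} if some $\Phi\in\C$ satisfies $\Phi(1/\rho,1/t)\ge\Phi(1,1/\rho)$. Define
\[
\rho_\infty=\sup\{\rho:\C\text{ downsizes at some }(\rho,t)\},\qquad
\rho_n=\sup\{\rho:\C\text{ downsizes at some }(\rho,t)\text{ with }t\le n^{1/\rho}\}.
\]
Every class downsizes at $(1,1)$, so $\rho_n\ge1$. Moreover, $\rho_n$ increases to $\rho_\infty$.

For $\Phi=C(v)-C(p)$ with $C$ strictly increasing and $C(0)=0$, downsizing means $2C(1/\rho)\ge C(1)+C(1/t)$. This gives $\rho_\infty\le2$ for convex $C$, and $\rho_\infty=2^{1/\beta}$ for $C(p)=p^\beta$. The objective $v/p^\beta$ downsizes whenever $t>\rho^{1+1/\beta}$. The class of target objectives downsizes whenever $t>\rho$.

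\section{Approximation Guarantees}

\subsection{Minimum Charges}
We start with one agent. The seller has base prices $q$ and may discount them by a factor of at most $s$. She wants the agent's liquid value to be comparable to the surplus that a utility maximizer with valuation $\hat v$ would get at prices $q$.

\begin{definition}\label{def:priceable}
Let $\alpha,s\ge1$ and $\eta\in(0,1]$. A class $\C$ is \emph{$(\alpha,s,\eta)$-priceable} if the following holds for every outcome set, every $A>0$, every menu $q$ whose finite entries are at most $A$, and every finite set $T$ of types with objectives in $\C$. There is a finitely supported random menu $P\ge q/s$ such that, for each type in $T$, her choice $z$ satisfies
\begin{equation}\label{eq:priceable}
\alpha\,\E[\hat v(z)]\ \ge\ \max_y\{\hat v(y)-q(y)\}-\eta A.
\end{equation}
The \emph{pricing number} $\pi_n$ of $\C$ is the infimum of all $s$ for which $\C$ is $(s,s,\frac1{2n})$-priceable.
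\end{definition}

\begin{lemma}\label{lem:charge}
Menus of the form $P(y)=\max\{f,\,q(y)/s\}$ for $y\ne\emptyset$ give the following guarantees.
\begin{enumerate}[label=(\alph*)]
\item For $K>1$ and an integer $L\ge1$, every class is $(L,K,K^{-L})$-priceable. The minimum charge $f$ is uniform on $\{A/K,\dots,A/K^L\}$.
\item If $\rho>\rho_\infty$, then $\C$ is $(\rho,\rho,\eta)$-priceable for every $\eta$. The minimum charge is $f=\eta A/\rho$.
\item If $\rho>\rho_n$ and $L=\lceil2\rho\rceil+1$, then $\C$ is $(\rho L,\rho,n^{-2})$-priceable. The minimum charge is uniform on $\{An^{-\ell/\rho}/\rho:\ell=0,\dots,L-1\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $y$ attain the maximum in \eqref{eq:priceable} and put $w=\hat v(y)$. The maximum is nonnegative, so $q(y)\le\min\{w,A\}$. We may assume $w>\eta A$, and it suffices to show $\alpha\E[\hat v(z)]\ge w$. We use two observations about a fixed charge $f>0$.

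\medskip\noindent
\textbf{Observation 1: if $q(y)/s\le f<w$, then $\hat v(z)\ge w$.}
The outcome $y$ costs $f$ and is affordable. By (O2) we have $z\ne\emptyset$, so $P(z)\ge f$. If $v(z)<v(y)$, the agent would strictly prefer $y$ by (O1). Hence $v(z)\ge v(y)$.

\medskip\noindent
\textbf{Observation 2: if $s=\rho>1$, $f\le w/\rho$ and $\hat v(z)<w/\rho$, then $\C$ downsizes at $(\rho,w/f)$.}
Now $P(y)\le w/\rho<w$, so again $y$ is affordable and $P(z)\ge f$. The budget is at least $w$, so $v(z)<w/\rho$. By (O1) and the optimality of $z$,
\[
\Phi(w/\rho,f)\ge\Phi(v(z),P(z))\ge\Phi(v(y),P(y))\ge\Phi(w,w/\rho).
\]
A change of currency by the factor $w$ proves the observation.

\medskip
For (a), with probability $1/L$ the charge $f$ is the largest grid point strictly below $w$. Then $Kf\ge\min\{w,A\}\ge q(y)$, and Observation~1 applies.

For (b), we have $f<w/\rho$. Since $\rho>\rho_\infty$, Observation~2 gives $\hat v(z)\ge w/\rho$.

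For (c), the smallest grid point is at most $An^{-2}<w$. So with probability $1/L$ the charge is the largest grid point strictly below $w$. If $f=A/\rho$ or $f\ge w/\rho$, Observation~1 applies. Otherwise $\rho<w/f\le n^{1/\rho}$. Since $\rho>\rho_n$, Observation~2 then gives $\hat v(z)\ge w/\rho$.
\end{proof}

For large $n$ we use part (a) with
\begin{equation}\label{eq:params}
K=\frac{\ln n}{(\ln\ln n)^3},\qquad L=\Big\lceil\frac{\ln n}{\ln K}\Big\rceil+1=(1+o(1))\Lambda_n,\qquad\text{so that}\qquad nK^{-L}\le\frac1K=o(1).
\end{equation}
The three parts together show that
\begin{equation}\label{eq:pi}
\pi_n\le\min\{(1+o(1))\Lambda_n,\ \rho_\infty,\ 4\rho_n^2\}.
\end{equation}

\subsection{Robustly Utility-Bounded Prices}
Our agents do not buy what utility maximizers would buy. We therefore ask that the utility bound of \cite{KR26} hold whatever is sold. Below, $q_i$ is the base menu for agent $i$, which may depend on $z_1,\dots,z_{i-1}$.

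\begin{definition}\label{def:robust}
A pricing rule $q$ is \emph{$(\lambda,\mu)$-robust} for a benchmark $A>0$, where $\lambda,\mu\ge0$, if its finite prices are at most $A$ and the outcomes $z$ of every randomized online algorithm satisfy
\[
\sum_i\E\Big[\max_y\{\hat v_i(y)-q_i(y)\}\Big]+\mu\sum_i\E[q_i(z_i)]\ \ge\ \lambda A.
\]
\end{definition}

The next lemma is proved in Appendix~\ref{app}. We ignore the trivial case of a zero benchmark.

\begin{lemma}\label{lem:base}
(a) Every allocation problem has a pricing rule that is $(1,1)$-robust for $\ON$.
(b) For $\delta\in(0,1)$, every XOS combinatorial auction has static anonymous item prices that are $(1-\delta,\frac{1-\delta}{\delta})$-robust for $\OPT$ in every fixed arrival order.
\end{lemma}

\begin{theorem}\label{thm:online}
Let $q$ be $(\lambda,\mu)$-robust for $A$, and let all objectives lie in an $(\alpha,s,\eta)$-priceable class. Show each agent $i$ the random menu of Definition~\ref{def:priceable} for $q_i$ and the support of $\mathcal D_i$, drawn with fresh coins. Then
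\[
W\ \ge\ \frac{\lambda-n\eta}{\alpha+\mu s}\,A.
\]
\end{theorem}
\begin{proof}
The mechanism is an online algorithm, so Definition~\ref{def:robust} applies to its outcomes. Condition on the history and on $\tau_i$, and apply \eqref{eq:priceable}. This bounds the first sum in Definition~\ref{def:robust} by $\alpha W+n\eta A$. Every purchase is affordable, so $q_i(z_i)\le sP_i(z_i)\le s\hat v_i(z_i)$. This bounds the second sum by $sW$. Hence $\alpha W+n\eta A+\mu sW\ge\lambda A$.
\end{proof}

Fixing the best outcome of the coins gives deterministic personalized prices with the same guarantee. Lemma~\ref{lem:base}(a), combined with \eqref{eq:params}, Lemma~\ref{lem:charge}(b) or the definition of $\pi_n$, gives the following.

\begin{corollary}\label{cor:online}
For every downward-closed allocation problem with objectives in $\C$ and every $\varepsilon>0$, some posted price mechanism satisfies
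\[
\ON/W\ \le\ \min\{(1+o(1))\Lambda_n,\ 2\rho_\infty,\ 4\pi_n\}+\varepsilon.
\]
\end{corollary}

\section{Combinatorial Auctions}

\subsection{XOS Combinatorial Auctions}

\paragraph{Item Prices.}
We first show that item prices alone do not suffice.

\begin{proposition}\label{prop:item}
For $n$ i.i.d.\ budget-free ROI maximizers with XOS valuations, item prices have worst-case competitive ratio at least $n$. This holds even if they are dynamic, personalized and random.
\end{proposition}
\begin{proof}
Take $m$ items and let $v_i(S)=\theta_i(|S|+1)$ for $S\neq\emptyset$. Here $\theta_i=1$ with probability $\varepsilon$, and $\theta_i=\varepsilon^2$ otherwise. These valuations are submodular and hence XOS. Let $k_i$ be the number of free items offered to agent $i$, which is independent of $\theta_i$. If $k_i>0$, she takes exactly the free items, so $\sum_ik_i\le m$. If $k_i=0$, she takes at most one item, because the cheapest item has a better ratio than every bundle of two or more. Thus $W\le(\varepsilon+\varepsilon^2)(m+2n)$, while $\OPT\ge(1-(1-\varepsilon)^n)m$. Let $m\to\infty$ and then $\varepsilon\to0$.
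\end{proof}

\paragraph{General Upper Bounds.}
A minimum charge removes this obstacle.

\begin{theorem}\label{thm:xos}
Consider a combinatorial auction with XOS valuations and budgets, in any fixed arrival order.
\begin{enumerate}[label=(\alph*)]
\item For arbitrary objectives, fixed item prices with an i.i.d.\ minimum charge for each agent achieve $\OPT/W\le(1+o(1))\Lambda_n$.
\item For objectives in a class with $\rho_\infty<\infty$ and any $\varepsilon>0$, fixed item prices with one common minimum charge achieve $\OPT/W\le4\rho_\infty+\varepsilon$.
\item For arbitrary objectives, deterministic static anonymous bundle prices achieve $\OPT/W=O(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), apply Theorem~\ref{thm:online} with Lemma~\ref{lem:charge}(a), the parameters \eqref{eq:params}, and Lemma~\ref{lem:base}(b) with $\delta=1/\ln\ln n$. Then $\lambda-n\eta=1-o(1)$ and $\mu s\le K/\delta=o(\Lambda_n)$. For (b), use Lemma~\ref{lem:charge}(b) and $\delta=1/2$, with $\eta$ small and $\rho$ close to $\rho_\infty$. Part (c) is proved in Appendix~\ref{app}.
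\end{proof}

\paragraph{Lower Bounds.}
Our hard market has many levels of equal total worth. Serving a low level creates offers that lure away the buyers of all higher levels. The seller could keep those buyers with deep discounts, but then low-value buyers would exhaust her stock.

The \emph{layered instance} has integer parameters $K\ge2$ and $L,b\ge1$, a real $r>1$, and weights $1=a_0\ge a_1\ge\dots>0$. Level $k\in[L]$ has $m_k=bK^{L-k}$ items and scale $w_k=K^{k-1}$. Thus $V=m_kw_k$ does not depend on $k$. The $n$ agents are i.i.d., unit-demand and budget-free, with the following types.
\begin{itemize}
\item \emph{Regular type $k$} has probability $m_k/n$. She values an item of level $\ell\le k$ at $a_{k-\ell}w_k$, and higher levels at $0$.
\item \emph{Bargain type $k$} has probability $rm_k/n$. She values an item of level $k$ at $w_k/r$, and other levels at $0$.
\end{itemize}
With the remaining probability the valuation is zero. The distribution is well defined if
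\begin{equation}\label{eq:mass}
2(1+r)bK^{L-1}\le n.
\end{equation}

Fix an ordinally truthful mechanism. Choose an agent uniformly at random and condition on her being of regular type $k$. Let $g_k$ be the probability that she receives positive value, and set $g_0=0$. Consider the event that $\ell$ is the highest level in her bundle among $1,\dots,k$. Let $h_{k\ell}$ be the probability that this happens and she pays at least $w_\ell/r$. Let $c_{k\ell}$ be the probability that it happens and she pays less.

\begin{lemma}\label{lem:layer}
In the layered instance, $\ON\ge(1-\frac1{2\sqrt b})LV$. Moreover, $c_{k\ell}\le1/r$ for all $\ell\le k$, and
\[
\frac WV\ \le\ \frac Lr+\sum_{k=1}^L\sum_{\ell=1}^ka_{k-\ell}(h_{k\ell}+c_{k\ell}).
\]
\end{lemma}
\begin{proof}
An online algorithm can give the items of level $k$ to regular type $k$ while they last. The number $N_k$ of such agents is binomial with mean $m_k$. The expected number of leftover items is therefore $\frac12\E|N_k-m_k|\le\frac12\sqrt{m_k}$. Since $m_k\ge b$, the first claim follows.

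Suppose bargain type $\ell$ reports regular type $k$. With probability at least $c_{k\ell}$ she gets an item of level $\ell$ for less than her value, which is better than $(0,0)$ by (O2). By \eqref{eq:ic}, she gets an item of level $\ell$ with at least this probability when she is truthful. The supply of level $\ell$ then forces $rm_\ell c_{k\ell}\le m_\ell$.

Finally, the bargain types receive total value at most $\sum_\ell m_\ell w_\ell/r=LV/r$. The regular types receive $V$ times the double sum in expectation.
\end{proof}

\begin{theorem}\label{thm:roi}
There are instances with $n$ i.i.d.\ budget-free unit-demand ROI maximizers in which every ordinally truthful mechanism has $\OPT/W\ge\ON/W\ge(1-o(1))\Lambda_n$.
\end{theorem}
\begin{proof}
Use the layered instance with
\[
r=\ln n,\qquad a=1/\ln r,\qquad a_d=a^d,\qquad K=b=\lceil2r/a\rceil,\qquad L=\lfloor\ln n/\ln K\rfloor-1.
\]
For large $n$ we have $2(1+r)\le K$, so \eqref{eq:mass} holds. Also $L=(1-o(1))\Lambda_n=o(r)$. Put $Q=aK>r$. Regular type $k$ values an item of level $\ell\le k$ at $Q^{k-\ell}w_\ell$.

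We claim that $h_{k\ell}\le g_k-g_{\ell-1}$. This is clear for $\ell=1$, so let $\ell\ge2$. Type $k$ values every bundle at least $Q^{k-\ell+1}$ times as much as type $\ell-1$ does, and type $\ell-1$ never pays more than her value. By reporting $\ell-1$, type $k$ therefore gets an affordable deal of ratio at least $Q^{k-\ell+1}$ with probability at least $g_{\ell-1}$. The deals counted by $h_{k\ell}$ have ratio at most $rQ^{k-\ell}<Q^{k-\ell+1}$. Apply \eqref{eq:ic} with a deal whose ratio lies strictly between these two numbers. The left side is at most $g_k-h_{k\ell}$, and the right side is at least $g_{\ell-1}$. This proves the claim.

Grouping terms by $d=k-\ell$ and telescoping gives
\[
\sum_{k=1}^L\sum_{\ell=1}^ka^{k-\ell}h_{k\ell}\le\sum_{d=0}^{L-1}a^d\sum_{k=d+1}^L(g_k-g_{k-d-1})\le\sum_{d\ge0}(d+1)a^d=\frac1{(1-a)^2}.
\]
By Lemma~\ref{lem:layer}, $W/V\le\frac Lr+\frac L{r(1-a)}+\frac1{(1-a)^2}=1+o(1)$, while $\ON\ge(1-o(1))LV$.
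\end{proof}

So the term $(1+o(1))\Lambda_n$ is optimal in both Theorem~\ref{thm:xos}(a) and Corollary~\ref{cor:online}, including its leading constant.

\subsection{Subadditive Combinatorial Auctions}
We use the following improvement of \cite{CC23}.

\begin{theorem}[From Theorem 1.1 of \cite{KMRS26}]
For independent, finitely supported, monotone subadditive valuations and any $\varepsilon>0$, some online algorithm obtains a $\frac14-\varepsilon$ fraction of the expected optimal welfare.
\end{theorem}

Applied to the liquid valuations, it gives $\OPT\le4\ON$. Corollary~\ref{cor:online} now yields the following.

\begin{corollary}\label{cor:sub}
For subadditive valuations, budgets, objectives in $\C$ and any $\varepsilon>0$, dynamic personalized bundle prices achieve $\OPT/W\le\min\{(4+o(1))\Lambda_n,\ 8\rho_\infty,\ 16\pi_n\}+\varepsilon$.
\end{corollary}

\section{Classifying Objectives}
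We now show that the bounds in terms of $\rho_\infty$ and $\pi_n$ are tight up to constants for every class, the former as $n$ grows.

\subsection{The Thrift Index}

\begin{theorem}\label{thm:thrift}
Let $14\le\rho<\rho_n$. There is an instance with $n$ i.i.d.\ budget-free unit-demand agents with objectives in $\C$ in which every ordinally truthful mechanism has $\ON/W\ge\rho/14$.
\end{theorem}
\begin{proof}
Choose $\rho'>\rho$ and $t\le n^{1/\rho'}$ such that $\C$ downsizes at $(\rho',t)$, with witness $\Phi$. Let $K=\lceil t\rceil$, so that $\rho<K\le t^2\le n^{2/\rho}$. By (O1),
\begin{equation}\label{eq:strict}
\Phi(1/\rho,1/K)>\Phi(1/\rho',1/t)\ge\Phi(1,1/\rho')\ge\Phi(1,1/\rho).
\end{equation}
Use the layered instance with this $K$, with $r=\rho$, $b=1$ and $L=\lfloor\rho/2\rfloor-1\ge\rho/4$, and with $a_d=1/\rho$ for $d\ge1$. Condition \eqref{eq:mass} holds because $2(1+\rho)K^{L-1}\le K^{L+1}\le n$. Regular type $k$ has the objective $\Phi(v/w_k,p/w_k)$. The other types have any objective in $\C$.

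Let $k\ge2$. When type $k-1$ receives positive value, she pays at most $w_k/K$, and her bundle is worth at least $w_k/\rho$ to type $k$. Type $k$ can afford this deal, and by \eqref{eq:strict} she finds it better than $d=(w_k,w_k/\rho)$. Neither $(0,0)$ nor a deal counted by $h_{kk}$ is better than $d$. So \eqref{eq:ic} gives $h_{kk}\le g_k-g_{k-1}$, which also holds for $k=1$. Hence $\sum_kh_{kk}\le1$.

In Lemma~\ref{lem:layer}, for each $k$ we have $c_{kk}\le1/\rho$, and the terms with $\ell<k$ sum to at most $1/\rho$. Thus $W\le(1+3L/\rho)V$. As $\ON\ge LV/2$, we get $W/\ON\le2/L+6/\rho\le14/\rho$.
\end{proof}

\subsection{The Pricing Number}
The next result is a converse to Theorem~\ref{thm:online}. From good mechanisms for matching markets, we extract the random menus of Definition~\ref{def:priceable}.

\begin{theorem}\label{thm:converse}
There is an absolute constant $n_0$ with the following property. Let $n\ge n_0$ and $1\le R<\pi_n/64$. Then there is an instance with $n$ i.i.d.\ unit-demand agents, with budgets and with objectives in $\C$, in which every universally truthful mechanism has $W<\ON/R$.
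\end{theorem}
\begin{proof}
Suppose that every such instance has a universally truthful mechanism with $W\ge\ON/R$. Put $s=64R$. We show that $\C$ is $(s,s,\frac1{2n})$-priceable, which is a contradiction. By \eqref{eq:pi}, $R<\ln n$ for large $n$.

\medskip\noindent
\textbf{Step 1: reduction to one type distribution.}
Fix $q$, $A$ and $T$ as in Definition~\ref{def:priceable}. For $\tau\in T$, let $y_\tau$ maximize $\hat v_\tau-q$ and put $w_\tau=\hat v_\tau(y_\tau)$. Then
\begin{equation}\label{eq:wt}
q(y_\tau)\le w_\tau\qquad\text{and}\qquad\hat v_\tau(y)\le q(y)+w_\tau\quad\text{for all }y.
\end{equation}
Let $N=n^{1/4}$. Since $N^5\ge2n$, types with $w_\tau\le A/N^5$ satisfy \eqref{eq:priceable} under any menu. Split the other types into six groups: those with $w_\tau>A$, and those with $w_\tau\in(A/N^{j+1},A/N^j]$ for $j=0,\dots,4$. It suffices to find, for each group, a random menu $P\ge q/s$ with $\E[\hat v_\tau(z)]\ge w_\tau/(8R)$ for all its members. Choosing a group uniformly at random then gives $\alpha=48R\le s$.

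For the first group, use the minimum charge $A$ and Observation~1. For any other group, change the currency so that $w_\tau\in(1/N,1]$ for its members. Menus induce only finitely many maps from types to choices. By the minimax theorem, it is enough to fix a distribution $\nu$ on the group and find one menu $P\ge q/s$ with
\begin{equation}\label{eq:goal}
\E_\nu[\hat v_\tau(z)]\ge\E_\nu[w_\tau]/(8R).
\end{equation}

\noindent
\textbf{Step 2: a market.}
Let $J=\lceil\log_2N\rceil$ and $Z=N\E_\nu[w_\tau]>1$. For $\ell=0,\dots,J-1$, let $Y_\ell=\{y:q(y)\le2^{-\ell}\}$, and let $\nu_\ell$ be the probability that $w_\tau\in(2^{-\ell-1},2^{-\ell}]$. Create $m_\ell=\lceil N\nu_\ell\rceil$ items of level $\ell$. Each of $n$ unit-demand agents is drawn as follows.
\begin{itemize}
\item With probability $N/n$ she is regular. She draws $\tau\sim\nu$, takes its budget and objective, and values an item of level $\ell$ at $\max_{y\in Y_\ell}v_\tau(y)$. By \eqref{eq:wt}, her liquid values are at most $2$.
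\item For each $\ell$, with probability $1/(2J)$ she is a bargain type. She has no budget and any objective in $\C$, and she values only the items of level $\ell$, at $2^{-\ell}/s$.
\item Otherwise her valuation is zero.
\end{itemize}
If $w_\tau\in(2^{-\ell-1},2^{-\ell}]$, then $y_\tau\in Y_\ell$, so an item of level $\ell$ has liquid value at least $w_\tau$ for this regular type. An online algorithm can give level $\ell$ to these types while it lasts. A binomial variable $X$ with mean $\xi$ satisfies $\E\min\{X,\lceil\xi\rceil\}\ge\xi/2$. For $\xi\ge1$ this follows as in Lemma~\ref{lem:layer}, and for $\xi<1$ from $\Pr[X\ge1]\ge1-e^{-\xi}$. Hence $\ON\ge\sum_\ell2^{-\ell-1}N\nu_\ell/2\ge Z/4$. By assumption, some universally truthful mechanism has $W\ge Z/(4R)$.

\medskip\noindent
\textbf{Step 3: a good menu of bundles.}
Fix an agent, the coins and the other reports. For $S\ne\emptyset$, let $P'(S)$ be the least payment at which some report obtains $S$, or $\infty$ if there is none. Set $P'(\emptyset)=0$. By truthfulness and (O1), every type receives one of her best affordable bundles under $P'$. The menu $P'$ of a uniformly random agent is independent of her type.

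Call level $\ell$ \emph{cheap} in $P'$ if some bundle containing an item of that level costs less than $2^{-\ell}/s$. In that case bargain type $\ell$ receives such an item, by (O2). The supply forces $\frac n{2J}\Pr[\ell\text{ is cheap}]\le m_\ell$. So some level is cheap with probability at most $2J(N+J)/n$. The expected liquid welfare of regular agents who face such menus is at most
\[
\frac{4NJ(N+J)}n=O\Big(\frac{\log n}{\sqrt n}\Big),
\]
which for $n\ge n_0$ is at most $1/(16\ln n)\le Z/(16R)$. The bargain types contribute at most
\[
\frac1s\sum_\ell m_\ell2^{-\ell}\le\frac{2Z+2}s\le\frac Z{16R}.
\]
Regular agents who face no cheap level therefore contribute at least $Z/(8R)$. There are $N$ regular agents in expectation. So there is a menu $P'$ with no cheap level, and a best affordable bundle $S_\tau$ for each regular type, whose mean liquid value under $\nu$ is at least $\E_\nu[w_\tau]/(8R)$.

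\medskip\noindent
\textbf{Step 4: back to outcomes.}
Let $p_\ell\ge2^{-\ell}/s$ be the least price in $P'$ of a bundle containing an item of level $\ell$. For $y\ne\emptyset$, put $P(y)=\min\{p_\ell:y\in Y_\ell\}$. Empty minima are $\infty$. Then $P\ge q/s$.

For a regular type, every offer in either of $P$ and $P'$ is matched in the other by an offer with at least the same value and at most the same price. This preserves affordability, so the best objective is the same in both menus. The outcome that matches $S_\tau$ is thus a best outcome in $P$. Ties are broken toward larger value, so her choice from $P$ is worth at least as much as $S_\tau$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{The Classification}
Fix a set of subadditive valuations that contains all unit-demand valuations. Let $\comp_n(\C)$ be the supremum, over $n$-agent auctions with these valuations, with budgets and with objectives in $\C$, of the infimum of $\OPT/W$ over posted price mechanisms. Call $\C$ \emph{semialgebraic} if it is a family $(\Phi_\theta)$ with finitely many real parameters such that the set of all $(\theta,v,p,v',p')$ with $\Phi_\theta(v,p)\ge\Phi_\theta(v',p')$ is semialgebraic.

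\begin{theorem}\label{thm:class}
For every class $\C$ and all $n\ge n_0$,
\[
\pi_n/64\le\comp_n(\C)\le16\pi_n\qquad\text{and}\qquad\rho_n/14\le\comp_n(\C)\le\min\{8\rho_\infty,\,64\rho_n^2\}.
\]
In particular, $\comp_n(\C)$ is bounded if and only if $\rho_\infty<\infty$. If $\C$ is semialgebraic and $\rho_\infty=\infty$, then $\comp_n(\C)=\Theta(\Lambda_n)$, with constants depending on $\C$.
\end{theorem}
\begin{proof}
The upper bounds follow from Corollary~\ref{cor:sub} and \eqref{eq:pi}. The lower bounds follow from Theorems~\ref{thm:thrift} and~\ref{thm:converse}, together with $\OPT\ge\ON$ and $\comp_n\ge1$. The equivalence holds because $\rho_n$ increases to $\rho_\infty$.

Let $\C$ be semialgebraic with $\rho_\infty=\infty$. By (O1), downsizing is preserved when $\rho$ decreases. So $t^*(\rho)=\inf\{t:\C\text{ downsizes at }(\rho,t)\}$ is finite for all $\rho\ge1$. By the Tarski--Seidenberg theorem, $t^*$ is semialgebraic. A semialgebraic function of one variable grows at most polynomially \cite[Section 2.6]{BCR98}, so $t^*(\rho)<\rho^d$ for some $d$ and all large $\rho$. For such $\rho$ we have $\rho_n\ge\rho$ whenever $\rho^{d\rho}\le n$. Hence $\rho_n=\Omega(\Lambda_n)$, and Corollary~\ref{cor:sub} gives the matching upper bound.
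\end{proof}

The last step needs only a polynomial bound on $t^*$, so it also covers $v/p^\beta$ for irrational $\beta$. Some assumption of this kind is necessary. The objective $v\ln(2+\ln(v/p))$ has $\rho_\infty=\infty$ and $\rho_n=O(\log\log n)$. Its optimal ratio is therefore unbounded but $O((\log\log n)^2)$.

\section{Offline Allocation Problems}\label{sec:offline}
In a general allocation problem, $\ON$ can be far below $\OPT$. We show that an offline mechanism achieves the bound of Corollary~\ref{cor:online} against $\OPT$. Each agent still receives her choice from a random menu whose distribution does not depend on her report. The menus are correlated with the reports so that all choices fit together.

\begin{theorem}\label{thm:offline}
Let $\C$ be $(\alpha,s,\eta)$-priceable. Every downward-closed allocation problem with objectives in $\C$ has an ordinally truthful mechanism with
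\[
W\ \ge\ \frac{1-n\eta}{\alpha+s}\,\OPT.
\]
In particular, the ratio $(1+o(1))\Lambda_n$ is achievable for arbitrary valuations, budgets and objectives, and by Theorem~\ref{thm:roi} it is optimal.
\end{theorem}
\begin{proof}
Let $z_i(\tau,P)$ be the choice of type $\tau$ of agent $i$ from menu $P$. There are finitely many maps $z_i(\cdot,P)$ on the support of $\mathcal D_i$, and we keep one menu for each. Consider the linear program whose variables are a randomized feasible allocation rule $x$ and distributions $\mathcal P_i$ over these menus. It maximizes $\sum_i\E[\hat v_i(z_i(\tau_i,P))]$, with $\tau_i\sim\mathcal D_i$ and $P\sim\mathcal P_i$ independent, subject to
\begin{equation}\label{eq:lp}
\Pr[x_i=y\mid\tau_i=\tau]=\Pr_{P\sim\mathcal P_i}[z_i(\tau,P)=y]\qquad\text{for all }i,\tau,y.
\end{equation}
The program is feasible, since we may sell nothing.

A solution defines a mechanism whose welfare $W$ is the objective value. Draw $x$ from the reports. For an agent who reported $\tau$, draw $P_i$ from $\mathcal P_i$ conditioned on $z_i(\tau,P_i)=x_i$, and charge $P_i(x_i)$. By \eqref{eq:lp} and independence of types, $P_i$ has distribution $\mathcal P_i$ whatever she reports. From each menu, the truthful report selects a best affordable outcome. This proves \eqref{eq:ic}.

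It remains to bound the optimum. Give \eqref{eq:lp} the multipliers $\mathcal D_i(\tau)\varphi_i(\tau,y)$. By strong duality, for suitable $\varphi$ the optimum equals
\[
\E\Big[\max_{x\in\F}\sum_i\varphi_i(\tau_i,x_i)\Big]+\sum_iu_i,\qquad\text{where}\quad u_i=\max_P\E_{\tau_i}\big[\hat v_i(z_i(\tau_i,P))-\varphi_i(\tau_i,z_i(\tau_i,P))\big].
\]
Adding a constant to $\varphi_i(\tau,\cdot)$ leaves this total unchanged, so we may assume $\varphi_i(\tau,\emptyset)=0$. Then $u_i\ge0$. Put $\theta=1/(\alpha+s)$. We replace scaled values by multipliers one agent at a time:
\[
H_i=\E\Big[\max_{x\in\F}\Big\{\sum_{j\le i}\varphi_j(\tau_j,x_j)+\theta\sum_{j>i}\hat v_j(x_j)\Big\}\Big].
\]
Then $H_0=\theta\OPT$, and the optimum is $H_n+\sum_iu_i$. We claim that
\begin{equation}\label{eq:hybrid}
H_i+u_i\ge(1-\eta)H_{i-1}.
\end{equation}
By induction, this shows that the optimum is at least $(1-\eta)^nH_0\ge(1-n\eta)\theta\OPT$.

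To prove \eqref{eq:hybrid}, fix the types of all agents other than $i$. Let $\psi(y)$ be the maximum of $\sum_{j<i}\varphi_j(\tau_j,x_j)+\theta\sum_{j>i}\hat v_j(x_j)$ over feasible $x$ with $x_i=y$, or $-\infty$ if there is no such $x$. By downward closure, the finite values of $\psi$ lie in $[0,\psi(\emptyset)]$. Apply Definition~\ref{def:priceable} to the support of $\mathcal D_i$, with $q=(\psi(\emptyset)-\psi)/\theta$ and $A=(\psi(\emptyset)+\varepsilon)/\theta$ for some $\varepsilon>0$. The choice $z$ of each type satisfies $q(z)\le s\hat v_i(z)$. Since $1-\theta s=\theta\alpha$, we get
\begin{align*}
\E[\hat v_i(z)+\psi(z)]&\ge\psi(\emptyset)+\theta\alpha\,\E[\hat v_i(z)]\\
&\ge\max_y\{\theta\hat v_i(y)+\psi(y)\}-\eta(\psi(\emptyset)+\varepsilon)\\
&\ge(1-\eta)\max_y\{\theta\hat v_i(y)+\psi(y)\}-\varepsilon.
\end{align*}
The random menu is independent of $\tau_i$. Averaging over $\tau_i$ and using the definition of $u_i$,
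\[
\E\Big[\max_y\{\varphi_i(\tau_i,y)+\psi(y)\}\Big]+u_i\ \ge\ \E[\varphi_i(\tau_i,z)+\psi(z)]+u_i\ \ge\ \E[\hat v_i(z)+\psi(z)].
\]
Combine the two displays, average over the other types, and let $\varepsilon\to0$. This gives \eqref{eq:hybrid}.
\end{proof}

\section{Conclusion}
Arbitrary monotone objectives cost a factor of $(1+o(1))\ln n/\ln\ln n$ in XOS auctions, and ROI maximizers in a matching market already force this loss. For classes closed under a change of currency, the loss is bounded exactly when the thrift index is finite.

Three questions are not settled here. For static anonymous prices and XOS valuations, our bounds differ by a factor of order $\log\log n$. For subadditive valuations, the leading constant lies between $1$ and $4$. Finally, our lower bounds do not cover mechanisms that rely on a particular risk attitude or that bind an agent to an offer she cannot afford.

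\appendix
\section{Missing Proofs}\label{app}

\subsection*{Proof of Lemma~\ref{lem:base}}
\begin{proof}
Both calculations follow \cite{KR26}. The point is that neither uses how the outcomes $z_i$ are chosen.

(a) For a feasible history $h=(z_1,\dots,z_{i-1})$, let $G_i(h)$ be the best expected liquid welfare that an online algorithm can collect from agents $i,\dots,n$. Then $G_1=\ON$, $G_{n+1}=0$, and
\[
G_i(h)=\E\Big[\max_y\{\hat v_i(y)+G_{i+1}(h,y)\}\Big],
\]
where $y$ ranges over the feasible extensions of $h$. For these put $q_i(y)=G_{i+1}(h,\emptyset)-G_{i+1}(h,y)$, and price the other outcomes at $\infty$. By downward closure, deleting outcomes from a history cannot lower $G_{i+1}$. So the finite prices lie in $[0,\ON]$. The type $\tau_i$ is independent of the history, and hence
\[
\E\Big[\max_y\{\hat v_i(y)-q_i(y)\}+q_i(z_i)\Big]=\E\big[G_i(z_1,\dots,z_{i-1})-G_{i+1}(z_1,\dots,z_i)\big].
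\]
The sum over $i$ telescopes to $\ON$.

(b) Let $x(\tau)$ be any allocation rule, with expected liquid welfare $A'$. Choose nonnegative additive weights $\tilde v_{ij}(\tau)$ that vanish outside $x_i(\tau)$, are dominated by $\hat v_i$ on every bundle, and sum to $\hat v_i(x_i(\tau))$. Put $q_j=\delta\sum_i\E[\tilde v_{ij}]$, so that $\sum_jq_j=\delta A'$.

Draw fresh types $\tau'_{-i}$. Let $y_i$ consist of the items $j\in x_i(\tau_i,\tau'_{-i})$ that are available to agent $i$ and satisfy $\tilde v_{ij}(\tau_i,\tau'_{-i})\ge q_j$. Let $\gamma_j$ be the probability that the algorithm ever allocates item $j$. The item is available to agent $i$ with probability at least $1-\gamma_j$, independently of $(\tau_i,\tau'_{-i})$. For each type profile, at most one agent has positive weight on $j$. Therefore
\begin{align}
\sum_i\E[\hat v_i(y_i)-q(y_i)]&\ge\sum_j(1-\gamma_j)\sum_i\E[(\tilde v_{ij}-q_j)^+]\notag\\
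&\ge\sum_j(1-\gamma_j)\Big(\frac{q_j}\delta-q_j\Big)=(1-\delta)A'-\frac{1-\delta}\delta\sum_i\E[q(z_i)].\label{eq:fgl}
\end{align}
Taking $x$ to be an optimal allocation rule that depends only on the liquid valuations proves the claim.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:xos}(c)}
\begin{proof}
Fix an optimal allocation rule and classify its bundles by liquid value. Bundles worth at most $\OPT/(2n)$ contribute at most $\OPT/2$. The other values are covered by the range $(2\OPT,\infty)$ and by $J=\lceil\log_2(4n)\rceil$ ranges of the form $(4f,8f]$. One of these ranges contributes $A'\ge\OPT/(2J+2)$. We find static anonymous prices with $W\ge A'/36$.

\medskip\noindent
\textbf{Case 1: the range is $(2\OPT,\infty)$.}
Offer only the grand bundle $M$, at price $2\OPT$. By Markov's inequality, some agent can afford it with probability at most $1/2$. So each agent finds it available with probability at least $1/2$, independently of her type. By (O2), she then buys it if $\hat v_i(M)>2\OPT$. Since valuations are monotone, $W\ge A'/2$.

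\medskip\noindent
\textbf{Case 2: the range is $(4f,8f]$.}
Let $x$ keep only the optimal bundles in this range. Define $q$ and $y_i$ as in the previous proof, with $\delta=1/2$. Post the price $\max\{f,q(S)\}$ for each $S\ne\emptyset$, and write $u_i=\hat v_i(y_i)-q(y_i)\le8f$.

We have $u_i=0$ unless $x_i(\tau_i,\tau'_{-i})$ is nonempty, which happens for at most $A'/(4f)$ agents in expectation. So the terms with $u_i\le f$ contribute at most $A'/4$ to $\sum_i\E[u_i]$. If $u_i>f$, then $y_i$ costs less than $\hat v_i(y_i)$. By (O2) the agent buys something, and hence $\hat v_i(z_i)\ge f\ge u_i/8$. Finally, $\sum_i\E[q(z_i)]\le W$ because purchases are affordable. Inequality \eqref{eq:fgl} now gives $A'/4+8W\ge A'/2-W$, that is, $W\ge A'/36$.
\end{proof}

\end{document}
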